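\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ETP}{\operatorname{ETP}}
\newcommand{\Vnp}{V^\star_{\mathrm{np}}}

\title{On Preemption and Correlation in Stochastic Scheduling:\\ An Approximation Scheme for Optimal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-machine scheduling of $N$ jobs with correlated sizes, so that running one job teaches the scheduler about the others. The goal is to match the expected flow time of the best fully adaptive algorithm. For independent sizes, this algorithm is an index rule. For general correlations, the best guarantee we know of is the factor $2$ of Round Robin. We show that with preemption, a factor $1+\eps$ is achievable. The running time is polynomial for any joint distribution given as a list of $M$ scenarios. It is polynomial up to a factor $M^{O_\eps(\log\log M)}$ for mixtures of $M$ product distributions, including exponential job types with unknown means. Without preemption, the problem is NP-hard to approximate within $2^{(\log N)^{1-\gamma}}$ for any fixed $\gamma\in(0,1)$. This holds even for exponential sizes, for which preemption is useless once the means are known. Finally, with preemption and job weights, the factor $2$ cannot be improved unless $\mathrm{FPT}=\mathrm{W}[1]$.
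\end{abstract}

\section{Introduction}

Ordering $N$ jobs on one machine to minimize the \emph{flow time}, the sum of their completion times, is one of the oldest problems in scheduling. It is well understood when the job sizes are independent random variables. Without preemption, it is optimal to sort the jobs by expected size \citep{rothkopf}. With preemption, it is optimal to follow the Gittins index \citep{sevcik,gittins}.

Independence, however, means that no job says anything about another. In applications, jobs often do. Queries slow down together when they touch the same table, and one failing software test predicts which others will time out. Correlation also appears whenever the size distributions share an unknown parameter. \citet{merlis} studied such a model, in which jobs have types and each type has an exponential size with an unknown mean. They gave algorithms that learn the means while scheduling, and observed that preemption helps the learner although it is of no use when the means are known.

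Their guarantees compare the learner with a scheduler that is told the parameters. Such a comparison is informative when there are many jobs per unknown parameter. Otherwise, no learner need come close to the informed scheduler, and the question becomes how to learn \emph{as well as possible on the instance at hand}. The best learner may run a job only for what its size reveals, and may choose each job according to all earlier observations. Can it be matched efficiently, and does the answer depend on preemption?

We answer both questions when the sizes follow one of $M$ given hypotheses. With preemption, the best learner can be matched within $1+\eps$, with no assumption on the correlations, on the range of the sizes, or on how well the hypotheses can be told apart. Without preemption, no constant factor is possible unless $\mathrm{P}=\mathrm{NP}$.

The positive result is unusual for an adaptive problem with arbitrary correlations. Such problems typically contain min-sum set cover, which has no approximation scheme \citep{flt}. Flow time is different because every source of information is also a waiting job. If many more than $\log M$ jobs are waiting, a small sample of them suffices to schedule the rest almost as if the hypothesis were known. If only $O(\log M)$ jobs are waiting, there are so few experiments left that the best learner can be found by dynamic programming. Both arguments have additive errors, and we combine them through time windows of rapidly growing length.

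We make the following contributions. \textbf{(1)} We give a preemptive algorithm, Explore-Then-Plan ($\ETP$), whose cost is within $1+\eps$ of the fully adaptive optimum (Theorem~\ref{thm:main}). \textbf{(2)} We derive a version that needs no prior and attains, within $1+\eps$, the best worst-case ratio over the hypotheses (Corollary~\ref{cor:minimax}). \textbf{(3)} We show that there is no fully polynomial scheme unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{prop:exact}). \textbf{(4)} We prove that the non-preemptive problem is hard to approximate within almost polynomial factors (Theorem~\ref{thm:np}). \textbf{(5)} We prove that with job weights, the approximability threshold of the preemptive problem is exactly $2$, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:weighted}).

\section{Related Work}

\textbf{Scheduling problems.} We only discuss work on uncertain job sizes.

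\emph{Non-clairvoyant scheduling.} Round Robin (RR) shares the machine equally among the unfinished jobs. On every realization, its flow time is at most twice that of a scheduler that knows the sizes \citep{mpt}. The same holds with weights \citep{kimchwa}. To our knowledge, no better approximation factor was known for general correlated sizes.

\emph{Stochastic scheduling.} Recent work studies the Gittins policy with misspecified distributions \citep{robust} or estimated ones \citep{empirical,gast}, and the hardness of scheduling on parallel machines \citep{mpuz}. Sizes are independent in all of these. \citet{hamada} and \citet{marban} study Bayesian learning with exponential job classes whose parameters are independent across classes. \citet{dugois} consider adaptive scheduling given the confusion matrix of a classifier, and give a dynamic program whose running time is exponential in the number of classes.

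\emph{Learning while scheduling.} Our starting point is the work of \citet{merlis}. With $n$ jobs per type, their algorithms exceed by $\tilde O(n^{3/2})$ the cost of Follow-The-Perfect-Prediction (FTPP), which sorts the jobs by their true means. \citet{dinitz} and \citet{elias} use a random sample of the jobs to choose among several predictions, and our exploration routine uses this idea. The former assume that no small set of jobs dominates the cost, and the latter have additive errors that scale with the largest job. These bounds do not give a $(1+\eps)$-approximation of the best learner when a few jobs carry the cost.

\textbf{Adaptive optimization with correlations.} Lists of scenarios and mixtures of product distributions are the two standard input models. For Pandora's box, \citet{chawla20} approximate the best policy with a fixed inspection order. Against fully adaptive policies, \citet{chawla23} obtain a factor $\tilde O(\log M)$ for $M$ scenarios. For mixtures of $M$ well-separated products, they obtain a constant factor in time $N^{\tilde O(M^2)}$.

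\textbf{Techniques.} Restarting at randomly shifted, widely spaced times is due to \citet{sitters}, in the context of deterministic latency problems. Relaxing the machine capacity to hold in expectation follows \citet{whittle} and \citet{guha}. Our planner for mixtures is the sparse sampling method of \citet{kmn}. The weighted lower bound uses a link between decision trees and decoding that also appears in \citet{kst}.

\section{Setting and Notations}\label{sec:setting}

There are $N$ jobs, all available at time $0$. An \emph{instance} consists of a prior $q$ on $[M]$ and of distributions $F_{\theta,j}$ on $(0,\infty)$ with finite means. A hidden \emph{hypothesis} $\theta$ is drawn from $q$. Given $\theta$, the sizes $P_j\sim F_{\theta,j}$ are independent. We write $\EE_\theta$ for the expectation given $\theta$. By duplicating hypotheses, we assume that $M\ge4$, and $\log$ is in base $2$.

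For running times, we consider three kinds of instances, all with rational data.
\begin{itemize}
\item In a \emph{finite} instance, each $F_{\theta,j}$ is given by a list of atoms and their probabilities.
\item A \emph{scenario} instance is a finite instance in which each $F_{\theta,j}$ has one atom. It is an arbitrary joint distribution on $M$ size vectors.
\item In an \emph{exponential} instance, $F_{\theta,j}$ is exponential with mean $\lambda_{\theta,j}$. This contains the model of \citet{merlis} with $M$ candidate vectors of type means.
\end{itemize}
A draw from an explicit distribution counts as one operation. On exponential instances the observations are real numbers, and we also count arithmetic operations, comparisons and evaluations of $\exp$ as single operations.

An algorithm knows the instance, and learns $P_j$ only when job $j$ finishes. Formally, at time $0$ and at each completion, it chooses continuous nondecreasing service curves for the unfinished jobs, with total rate at most $1$, and follows them until the next completion. The choice depends on the past observations and on a random seed. It is defined for all histories, including those of probability zero. A \emph{non-preemptive} algorithm runs one job at a time, each until completion. We denote by $e_j$ the end date of job $j$, and by $C_A=\sum_j e_j$ the cost of algorithm $A$.

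Suppose that an algorithm has made finitely many steps of the form ``serve this job for a given time, or until it finishes''. Given the seed, its history says exactly that some jobs have given sizes and that each other job exceeds its service. This event is a product over the jobs. Hence the remaining sizes again form an instance, the \emph{residual instance}, whose prior is given by Bayes' rule. It is of the same kind as the original instance and has no more atoms.

\section{Benchmark: The Optimal Learner}

Our benchmark is
\[
V^\star=\inf_A\EE[C_A],
\]
where $A$ ranges over all algorithms, with no limit on computation. Restricting $A$ to be non-preemptive defines $\Vnp$.

\subsection{Informed Algorithms}

The usual lower bound on $V^\star$ is the cost of the best algorithm that is told $\theta$, which is FTPP on exponential instances. This bound cannot certify any factor below $2$. Indeed, take independent truncated geometric sizes and list all their realizations as scenarios. The informed algorithm then knows every size, while any learner pays almost twice as much (Lemma~\ref{lem:geo}, a discrete form of the lower bound of \citealp{mpt}). An approximation scheme must therefore account for the cost of learning.

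\subsection{Exact Computation}

\begin{proposition}\label{prop:exact}
Computing $V^\star$ on scenario instances is strongly NP-hard. There is no fully polynomial approximation scheme for $V^\star$ unless $\mathrm{P}=\mathrm{NP}$.
\end{proposition}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:exact})]
Jobs are the sets of an exact cover problem and scenarios are its elements. The sets containing the realized element are short. The cost increases with the number of long jobs tried before a short one is found, and it reaches a given target only if the first sets tried form an exact cover.
\end{proof}

We state all hardness results for approximating the optimal value. In our reductions, the value is at least $1$ and the cost of a non-idling algorithm has a polynomially bounded second moment. Any algorithm that can be simulated efficiently thus yields a randomized estimate of its own cost, so the results carry over to algorithms under the randomized versions of the assumptions.

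\section{Non-Preemptive Algorithms}

Without preemption, a job that is started for its information must be finished, however long it turns out to be. Choosing which risks to take is hard.

\begin{theorem}\label{thm:np}
For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate $\Vnp$ within a factor $2^{(\log N)^{1-\gamma}}$. This holds both for scenario instances and for exponential instances.
\end{theorem}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:np})]
We reduce from red-blue set cover, which asks to cover all blue elements while covering few red ones. There is one \emph{probe} job per set, and there are many \emph{box} jobs. Under a blue element, one box is long, and each probe containing the element reveals which one. Under a red element, the probes containing it are long. A good algorithm must cover the blue elements by probes before running most boxes, and it pays for each red element that it covers.
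\end{proof}

\section{Preemptive Algorithms}

Fix $\eps\in(0,1)$ with $1/\eps$ an integer, and set
\begin{equation}\label{eq:params}
L=\frac{16}{\eps},\qquad S=44\cdot2^L,\qquad m=\lceil S^4\ln(2MS)\rceil,\qquad \bar n=mS^2,\qquad h=\frac{\eps}{2N}\,\EE\Big[\sum_jP_j\Big].
\end{equation}
On finite instances, let $\overline W$ be the sum over the jobs of their largest possible size. On exponential instances, let $\overline W=\sum_j\max_\theta\lambda_{\theta,j}$. Otherwise, let $\overline W=\infty$. In all cases, $\overline W$ bounds the expected total size of every residual instance.

\subsection{Description of ETP}

$\ETP$ works in \emph{windows} (Algorithm~\ref{alg:etp}). In a window of length $H$, a routine serves the residual instance without idling for at most $H$ time units. The next window starts as soon as the routine stops. Let
\[
g(t)=\min\big\{3,\ t+4\max(t-\tfrac12,0)\big\}.
\]
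This function is nondecreasing and $5$-Lipschitz, equals $3$ on $[1,\infty]$, and satisfies
\begin{equation}\label{eq:g}
\min(t,1)+2\cdot\ind{t>1}\ \le\ g(t)\ \le\ \min(t,1)+2\cdot\ind{t>\tfrac12},\qquad g(t)\le3t.
\end{equation}
The \emph{loss} of a window is $\sum_j g(e_j/H)$. The sum is over the $n$ jobs of the residual instance, $e_j$ is measured from the start of the window, and $e_j=\infty$ if job $j$ does not finish in the window. We denote by $U$ the infimum of the expected loss over all algorithms for the residual instance. Each routine aims for a loss close to $U$.

\begin{algorithm}[t]
\caption{Explore-Then-Plan ($\ETP$)}\label{alg:etp}
\begin{algorithmic}[1]
\STATE \textbf{Init}: draw $\sigma$ uniformly from $\{0,\dots,L-1\}$, set $i=0$
\WHILE{some job is unfinished}
\STATE Set $H_i=h\,2^{\sigma+iL}$ and form the residual instance, which has $n_i$ jobs
\IF{$H_i\ge S\,\overline W$}
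\STATE Run the jobs in index order for at most $H_i$ time units
\ELSIF{$n_i\ge\bar n$}
\STATE Run the exploration routine for at most $H_i$ time units
\ELSE
\STATE Run the planning routine for at most $H_i$ time units
\ENDIF
\STATE Set $i\gets i+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{Exploration routine.} The window is divided into $S$ rounds. For each hypothesis, a linear program proposes a \emph{plan} for every job, which says how much service the job may receive by the end of each round. The routine serves $m$ random jobs for a limited time and uses them to evaluate all the proposals. It then commits to the best proposal that appears to fit in the rounds. It does not try to identify $\theta$.

\paragraph{Planning routine.} The window is divided into $Sn$ slots, each given to a single job. This defines a Markov decision process. The routine solves it by backward induction or, when jobs have many possible sizes, by sparse sampling.

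Both routines are specified in Appendix~\ref{app:details}.

\subsection{Cost Analysis}

\begin{theorem}\label{thm:main}
On every instance,
\[
\EE[C_{\ETP}]\le(1+\eps)\,V^\star .
\]
Moreover, for some $c=2^{O(1/\eps)}$, the total computation of $\ETP$ is at most a fixed polynomial in the input length times
\begin{enumerate}
\item[(i)] $M^{c}$ on scenario instances, and more generally $M^{c\log(2s)}$ on finite instances with at most $s$ atoms per distribution, using backward induction;
\item[(ii)] $M^{c\log\log M}$ on all finite instances and all exponential instances, using sparse sampling.
\end{enumerate}
\end{theorem}

The theorem rests on three lemmas. The first turns additive errors in the windows into a multiplicative error on the flow time.

\begin{lemma}[Cost decomposition]\label{lem:windows}
Suppose that in every window, conditionally on the past, the expected loss is at most $U+2^{-L}n$. Then $\EE[C_{\ETP}]\le(1+8/L)\,V^\star+Nh$.
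\end{lemma}

\begin{lemma}[Many jobs]\label{lem:many}
If $n\ge\bar n$, the exploration routine has expected loss at most $U+44n/S$.
\end{lemma}

\begin{lemma}[Few jobs]\label{lem:few}
The planning routine has expected loss at most $U+6n/S$. Backward induction visits at most $2^{(S+1)n}Ms^n$ states. Sparse sampling makes $(Sn)^{O(Sn)}$ draws.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main} (full proof in Appendix~\ref{app:pre})]
At the start of a window, $\ETP$ may know quite different things from an optimal algorithm $A$. Still, it could replay $A$ from time $0$, which bounds $U$. In window $i$, the replay charges about $H_{i-1}$ extra to each of the $n_i$ waiting jobs. By \eqref{eq:g}, the loss of window $i-1$ already includes a penalty for each job left unfinished, and these terms cancel. What remains is the penalty paid by $A$, which is small on average over $\sigma$.

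With many jobs, the linear program of the true hypothesis relaxes the problem of the informed scheduler, and $O_\eps(\log M)$ sampled jobs suffice to evaluate all $M$ proposals. With few jobs, any algorithm can be imitated in slots at the price of one extra slot per job. Since $n<\bar n=O_\eps(\log M)$, the bounds of Lemma~\ref{lem:few} give the running times.
\end{proof}

\subsection{Removing the Prior}

The guarantees of \citet{merlis} hold for each parameter value, with no prior. Theorem~\ref{thm:main} yields a guarantee of this form too. Given rational reference costs $v_\theta>0$, such as the cost of FTPP under $\theta$, let
\[
\rho^\star=\inf_A\max_{\theta\in[M]}\frac{\EE_\theta[C_A]}{v_\theta}.
\]

\begin{corollary}\label{cor:minimax}
For scenario or exponential hypotheses, there is a randomized algorithm $A$ with $\EE_\theta[C_A]\le(1+\eps)\rho^\star v_\theta$ for all $\theta$. It satisfies the running time bounds of Theorem~\ref{thm:main}.
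\end{corollary}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:minimax})]
We search for the worst prior by online gradient ascent and use $\ETP$ as an approximate best response.
\end{proof}

In particular, for any finite list of possible size vectors, the best randomized competitive ratio on that list can be attained within $1+\eps$ in polynomial time.

\subsection{Lower Bound for Weighted Jobs}

Suppose now that jobs have known weights $w_j>0$, and let $V_w^\star=\inf_A\EE[\sum_jw_je_j]$. Weighted RR is a $2$-approximation that ignores the distribution \citep{kimchwa}. In the worst case, an efficient algorithm can do no better.

\begin{theorem}\label{thm:weighted}
For every fixed $\eps\in(0,1)$, $V_w^\star$ cannot be approximated within $2-\eps$ in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. This holds for scenario instances with two distinct weights whose ratio is polynomial in $N$.
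\end{theorem}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:weighted})]
The sizes of a few heavy jobs are determined by secret bits, and each of many light jobs reveals one parity. Deciding whether the secret can be read cheaply is then a hard decoding problem. A small-bias space keeps the number of scenarios small.
\end{proof}

\subsection{Discussion}

\paragraph{Preemptive vs.\ non-preemptive.} For exponential sizes with known means, FTPP is optimal in both models. With $M$ candidate vectors of means, the preemptive optimum can be approached within $1+\eps$ in nearly polynomial time, while the non-preemptive one is hard to approximate within any constant. The statistical advantage of preemption observed by \citet{merlis} thus has a computational counterpart. The hard instances have one job per type, with means that are correlated across types.

\paragraph{Weighted vs.\ unweighted.} Without weights, the number $n$ measures both the rate at which cost accrues and the number of available experiments. This is why Lemmas~\ref{lem:many} and~\ref{lem:few} cover all cases. With weights, a few jobs can carry the cost while many others carry the information.

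\section{Conclusion and Future Work}

We studied how well the optimal learner can be approximated in single-machine scheduling with correlated sizes. For scenario instances, and under standard complexity assumptions, the answer is $1+\eps$ with preemption, exactly $2$ with preemption and weights, and no constant without preemption.

The constants of $\ETP$ are far too large for practice, and it would be useful to reduce the exponent $c$ to a polynomial in $1/\eps$. We do not know whether the $\log\log M$ in Theorem~\ref{thm:main}(ii) is necessary. Release dates and parallel machines are also open: there, a sample of the available jobs need not reveal in time what the informed scheduler knows.

\clearpage
\appendix

\section{Benchmark}

Throughout the appendices, notation introduced in a reduction is local to that reduction.

Let $D_{ij}$ be the service that job $i$ has received when job $j$ finishes. Every schedule satisfies
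\begin{equation}\label{eq:pairs}
C\ge\sum_jP_j+\sum_{i<j}(D_{ij}+D_{ji}),
\end{equation}
with equality if it never idles. We call $D_{ij}+D_{ji}-\min(P_i,P_j)\ge0$ the \emph{excess} of the pair. Running the jobs by increasing size makes every excess zero.

\subsection{Geometric Jobs}

For positive integers $K,H,b$, let $p=2^{-b}$. Consider $K$ jobs of sizes $\min(G_i,H+1)$, where the $G_i$ are independent and geometric on $\{1,2,\dots\}$ with success probability $p$. These sizes are a function of $d=KHb$ uniform bits, since each job has $H$ trials of $b$ bits each. Define
\[
\Gamma=\frac Kp+\binom K2\frac1{2p-p^2},\qquad
\Lambda=\sum_{t=0}^{H-1}\EE\big[\max(K-\mathrm{Bin}(t,p),0)\big].
\]

\begin{lemma}\label{lem:geo}
Running these jobs by increasing size has expected cost at most $\Gamma$. Every algorithm has $\EE[\sum_i\min(e_i,H)]\ge\Lambda$. For each $\eps\in(0,1)$, there are $K,H,b$ such that $\Lambda-1>(2-\eps)(\Gamma+K+2)$.
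\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:pairs} and $\EE[\min(G_1,G_2)]=1/(2p-p^2)$.

Whenever the service of a job reaches an integer in $[1,H]$, the job finishes with probability $p$, independently of the earlier such trials. Before time $t+1$, at most $t$ trials have taken place. So for $t<H$, the number of jobs finished at any time in $[t,t+1)$ is stochastically at most $\mathrm{Bin}(t,p)$. Integrating the number of unfinished jobs over $[0,H)$ gives the second claim.

As $H\to\infty$, $\Lambda$ tends to $\sum_{i=1}^K\sum_{t\ge0}\Pr(\mathrm{Bin}(t,p)<i)=K(K+1)/(2p)$. As $K\to\infty$, the ratio of this limit to $\Gamma+K+2$ tends to $2-p$. Choose $p<\eps$, then $K$, then $H$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

We are given $N=3\kappa$ subsets of $[N]$, each of size $3$, such that every element lies in exactly three of them. Deciding whether $\kappa$ of the sets cover $[N]$ is NP-complete \citep{gonzalez}.

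Create one job per set, and one scenario of probability $1/N$ per element. Let $\xi=N^{-4}$. In scenario $u$, the three sets containing $u$ are \emph{short}, of size $1+u\xi/N$, and the others are \emph{long}, of size $N^2$. Let $V_0$ be the expected cost of running the jobs by increasing size, and put
\[
\phi(t)=3t+\binom t2,\qquad \Phi=\frac1\kappa\sum_{t=0}^{\kappa-1}\phi(t)\le N^2.
\]

\paragraph{If there is a cover.} Serve its sets in turn, for $1+\xi$ each, until one finishes. Its size reveals $u$. Then finish the other two short jobs, the $t$ long jobs already tried, and the remaining jobs, in this order. Exactly $\phi(t)$ pairs have a nonzero excess, equal to $1+\xi$. Since $t$ is uniform on $\{0,\dots,\kappa-1\}$, we get $V^\star\le V_0+\Phi+N^{-2}$.

\paragraph{If there is no cover.} Fix an algorithm and a seed for which the expected cost is finite. Run it with all sizes equal to $N^2$, and order the jobs by the time at which their service reaches $1$. Ties are broken by index, and jobs that never reach $1$ come last. Let $t(u)$ be the number of jobs before the first set containing $u$. In scenario $u$, the algorithm follows this run until that set has service $1$. At that moment, no short job has finished and $t(u)$ long jobs have service at least $1$.

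If one of these long jobs has finished, its pairs with the short jobs have total excess at least $3(N^2-2)\ge\phi(N)$. Otherwise, every pair of them, and every pair formed by one of them and a short job, has excess at least $1$. In both cases, the total excess is at least $\phi(t(u))$.

For each $i$, at most $3i$ elements have $t(u)<i$. As there is no cover, some element has $t(u)\ge\kappa$. Hence $\frac1N\sum_u\phi(t(u))\ge\Phi+1/N$, and $V^\star\ge V_0+\Phi+1/N$.

All numerators and denominators in the instance are polynomially bounded, and so is $V_0+\Phi$. Both claims follow. \qed

\section{Analysis of Non-Preemptive Algorithms}\label{app:np}

An instance of red-blue set cover consists of $m$ subsets of a disjoint union $\mathcal R\cup\mathcal B$, which together cover $\mathcal B$. Its value $\rho$ is the least number of elements of $\mathcal R$ covered by a subfamily that covers $\mathcal B$. For every fixed $\gamma'\in(0,1)$, it is NP-hard to approximate $\rho$ within $2^{(\log\nu)^{1-\gamma'}}$, where $\nu$ is the size of the instance \citep{dinur,carr}. The case $\rho=0$ is easy to recognize, so we assume $\rho\ge1$.

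\subsection{Construction}

Let $Z=|\mathcal R|(1+2|\mathcal B|)$ and $\ell=Z(m^2+2)$. There is one probe per set, and there are $2\ell$ boxes, so $N=m+2\ell\le3\ell$. Let $\tau=N^{-6}$. Every mean $\lambda_{\theta,j}$ has the \emph{default} value $\tau^{2(2\ell+1)}$, with the following exceptions.
\begin{itemize}
\item Each $r\in\mathcal R$ is a hypothesis of probability $1/Z$. Under it, the probes containing $r$ have mean $1$.
\item Each $(b,i)\in\mathcal B\times[2\ell]$ is a hypothesis of probability $|\mathcal R|/(\ell Z)$. Under it, box $i$ has mean $1$ and the probes containing $b$ have mean $\tau^{2i}$.
\end{itemize}
The sizes are $P_j=\lambda_{\theta,j}X_j$. Taking $X_j=1$ gives a scenario instance. Taking independent exponential $X_j$ of mean $1$ gives an exponential instance. Both have length polynomial in $\nu$. We call a job of mean $1$ \emph{long}.

\subsection{Proof of Theorem~\ref{thm:np}}

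It suffices to show that in both versions,
\begin{equation}\label{eq:rb}
\rho\ell\le Z\,\Vnp\le4\rho\ell .
\end{equation}
Indeed, $\log N=O(\log\nu)$, so the theorem then follows by taking $\gamma'<\gamma$.

\paragraph{Lower bound.} Fix a non-preemptive algorithm and its seed. Draw a size for every job as if it had the default mean, and call the order in which the algorithm runs these sizes the \emph{reference order}. Under a hypothesis, keep these sizes for the default jobs and draw fresh sizes for the others. The algorithm then follows the reference order up to and including the first non-default job. We condition on the default sizes, after which long jobs still have mean $1$.

Let $\mathcal T$ be the set of probes that precede the $\ell$-th box in the reference order. Suppose that $\mathcal T$ covers $\mathcal B$. Then it covers at least $\rho$ red elements. Under each of them, a long probe starts while at least $\ell$ boxes are waiting. These hypotheses contribute at least $\rho\ell/Z$ to the expected cost.

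Suppose instead that $\mathcal T$ misses some $b\in\mathcal B$, and let $i$ be one of the first $\ell$ boxes in the reference order. Under $(b,i)$, box $i$ is the first non-default job, and it starts while at least $\ell$ boxes are waiting. These hypotheses contribute at least $\ell\cdot\frac{|\mathcal R|}{\ell Z}\cdot\ell\ge\rho\ell/Z$.

\paragraph{Upper bound.} Read a size in $(\tau^{2i+1},\tau^{2i-1})$ as the mean $\tau^{2i}$. Run the probes of an optimal cover in a fixed order, stopping early if one is read as non-default. Then run all boxes, except box $i$ if the mean $\tau^{2i}$ was read for some $i\in[2\ell]$. Then run the remaining probes, and finally the postponed box, if there is one.

All readings are correct on the event $\mathcal E$ that every $X_j$ lies in $(\tau,1/\tau)$, and $\Pr(\overline{\mathcal E})\le N(\tau+e^{-1/\tau})\le2N\tau$. The cost is at most $N\sum_jX_j$, which has second moment at most $2N^4$. By the Cauchy--Schwarz inequality, $\overline{\mathcal E}$ contributes at most $2N^{-1/2}\le1$ to the expected cost.

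A job contributes its size times the number of jobs that finish no earlier than it. The jobs that are not long contribute at most $N^2\tau^2\le1$ in expectation. On $\mathcal E$, under a hypothesis $(b,i)$, the only long job runs last. On $\mathcal E$, under a hypothesis $r$, all long jobs are among the last $m$ jobs, except for the first probe of the cover that contains $r$, if there is one. Such a probe exists for $\rho$ red hypotheses. Therefore
\[
\Vnp\le2+m^2+\frac{\rho N}{Z}\le\frac{\ell+3\rho\ell}{Z}\le\frac{4\rho\ell}{Z},
\]
which proves \eqref{eq:rb}. \qed

\section{Analysis of Preemptive Algorithms}\label{app:pre}

\subsection{Full Algorithmic Details}\label{app:details}

Within a window, the jobs are numbered $1,\dots,n$. Sizes, services and expectations refer to the residual instance, and hypotheses of posterior probability zero are discarded. We write $\eta=1/S$.

\paragraph{Exploration routine.} Rescale time so that $H=n$. A \emph{plan} is a nondecreasing sequence $a=(a_1,\dots,a_S)$ with entries in $\{0,\eta,2\eta,\dots,S\}$. There are at most $(S^2+1)^S$ plans. For a job of size $p$, define the work up to round $r$ and the loss of the plan by
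\[
w_r(a,p)=\min(a_r,p),\qquad \ell(a,p)=g\big(\eta\cdot\min\{r:a_r\ge p\}\big),
\]
with $\min\emptyset=\infty$. These quantities lie in $[0,S]$. They are known for every plan once the job has finished or has received $S$ units of service.

For each hypothesis $\theta$, let $\underline\EE_\theta[\cdot]$ denote a multiple of $\eta/2$ in $[\EE_\theta[\cdot]-\eta,\EE_\theta[\cdot]]$. The program $\mathrm{LP}(\theta)$ chooses, for each job $j$, a distribution $z_j$ over plans:
\[
\text{minimize }\sum_{j,a}z_j(a)\,\underline\EE_\theta[\ell(a,P_j)]
\quad\text{subject to}\quad
\sum_{j,a}z_j(a)\,\underline\EE_\theta[w_r(a,P_j)]\le(r+1)\eta n\quad\text{for all }r\in[S].
\]
It is feasible, because of the zero plan. The routine proceeds as follows, and is interrupted at time $n$.
\begin{enumerate}
\item For each $\theta$, solve $\mathrm{LP}(\theta)$ and draw plans $a^{\theta,j}\sim z_j$, independently over $j$.
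\item Draw $j_1,\dots,j_m$ independently and uniformly from $[n]$. Serve each of these jobs until it finishes or has service $S$.
\item For all $\theta$ and $r$, compute $\hat\ell(\theta)=\frac1m\sum_i\ell(a^{\theta,j_i},P_{j_i})$ and $\hat w_r(\theta)=\frac1m\sum_iw_r(a^{\theta,j_i},P_{j_i})$.
\item Call $\theta$ \emph{admissible} if $\hat w_r(\theta)\le(r+4)\eta$ for all $r$. Let $\hat\theta$ minimize $\hat\ell$ among the admissible hypotheses. If there is none, choose $\hat\theta$ arbitrarily.
\item In rounds $r=1,\dots,S$, serve each job $j$ until it finishes or has service at least $a^{\hat\theta,j}_r$.
\end{enumerate}

\paragraph{Planning routine.} Let $D=Sn$ and $\Delta=H/D$. A \emph{slot algorithm} makes up to $D$ steps. In each step, it picks an unfinished job and serves it for $\Delta$ time units or until it finishes. The \emph{nominal loss} of a job is $g(k/D)$ if it finishes in step $k$, and $3$ if it does not finish. It is at least the true loss of the job.

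Minimizing the expected nominal loss is a Markov decision process. A state $x$ records the number of slots given to each job, which jobs have finished, and their sizes. Transitions follow the posterior in state $x$. If $x$ is the state before step $k$, its cost $c(x)$ is $g(k/D)-g((k-1)/D)$ times the number of unfinished jobs. A state is terminal after $D$ steps or when no job is left.

Backward induction solves this process over the reachable states. Sparse sampling uses $u=36nS^2D^4$ draws per action. It sets $\hat V(x)=0$ on terminal states, and otherwise
\[
\hat Q(x,j)=c(x)+\frac1u\sum_{i=1}^u\hat V(x'_i),\qquad \hat V(x)=\min_j\hat Q(x,j).
\]
Here the $x'_i$ are independent simulated successors of $x$ under action $j$, and every recursive call uses fresh randomness. At each real step, the routine recomputes $\hat Q(x,\cdot)$ and plays a minimizer.

\subsection{Cost Decomposition: Proof of Lemma~\ref{lem:windows}}

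Fix $\sigma$, and let $H_{-1}=2^{-L}H_0\le h/2$. Let $A$ be any algorithm of finite expected cost, run on the same sizes with an independent seed. Let $e_j^A$ be its end dates, and let $R(t)=|\{j:e^A_j>t\}|$, so that $C_A=\int_0^\infty R(t)\,dt$.

Let $J_i$ be the set of the $n_i$ jobs that are unfinished when window $i$ starts, and let $\mathcal L_i$ be the loss of that window. Let $c_i$ be the integral over the window of the number of jobs that $\ETP$ has not finished. These quantities are zero once all jobs are done. Each job of $J_i$ contributes at most $\min(e_j,H_i)$ to $c_i$, so the lower bound in \eqref{eq:g} gives
\begin{equation}\label{eq:lower}
c_i+2H_in_{i+1}\le H_i\mathcal L_i .
\end{equation}

Condition on the history $\mathcal F_i$ before window $i$, and consider the following algorithm for the residual instance. It replays $A$ from time $0$. Whenever $A$ gives a job service that $\ETP$ has already given, the replay leaves that capacity idle. All other service is given for real. The replay knows when each job finishes under $A$: a job outside $J_i$ has a known size, and a job in $J_i$ can finish only while it receives real service. Each $j\in J_i$ finishes $e_j^A$ time units after the start of the window. Hence the optimal loss $U_i$ of the window satisfies
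\[
U_i\le\EE\Big[\sum_{j\in J_i}g(e_j^A/H_i)\,\Big|\,\mathcal F_i\Big].
\]
By the upper bound in \eqref{eq:g},
\[
H_i\,g(e_j^A/H_i)\le H_{i-1}+\int_{H_{i-1}}^{H_i}\ind{e_j^A>t}\,dt+2H_i\ind{e_j^A>H_i/2}.
\]
We sum over $j\in J_i$, and use \eqref{eq:lower}, the assumption of the lemma and $2^{-L}H_i=H_{i-1}$. This gives
\[
\EE[c_i]+2H_i\EE[n_{i+1}]\le2H_{i-1}\EE[n_i]+\EE\Big[\int_{H_{i-1}}^{H_i}R(t)\,dt\Big]+2H_i\EE[R(H_i/2)].
\]
The terms in $n_i$ telescope. For every $I\ge0$,
\begin{equation}\label{eq:tele}
\sum_{i=0}^I\EE[c_i]+2H_I\EE[n_{I+1}]\le Nh+\EE[C_A]+2\sum_{i\ge0}H_i\EE[R(H_i/2)].
\end{equation}
As $\sigma$ and $i$ vary, $H_i$ takes each value $h2^k$, $k\ge0$, exactly once. Moreover,
\[
\sum_{k\ge0}h2^kR(h2^{k-1})=\sum_j\sum_{k\ge0}h2^k\ind{h2^k<2e_j^A}\le4C_A .
\]
So the right-hand side of \eqref{eq:tele} is finite, and $\EE[n_{I+1}]\to0$. Thus, almost surely, all jobs finish within finitely many windows and $C_{\ETP}=\sum_ic_i$. Averaging \eqref{eq:tele} over $\sigma$ yields $\EE[C_{\ETP}]\le Nh+(1+8/L)\EE[C_A]$. Taking the infimum over $A$ concludes the proof. \qed

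\subsection{Analysis of the Exploration Routine: Proof of Lemma~\ref{lem:many}}

Recall that $H=n$. Fix any algorithm $A$ for the residual instance, with end dates $e_j^A$ and loss $\mathcal L_A=\sum_jg(e^A_j/n)$. Condition on the true hypothesis $\theta$. We show that the routine has expected loss at most $\EE_\theta[\mathcal L_A]+44\eta n$. Averaging over $\theta$ and taking the infimum over $A$ then proves the lemma.

\paragraph{The linear program is a relaxation.} Let $y_j(t)$ be the service that $A$ gives job $j$ by time $t$ when $P_j$ is replaced by $\infty$, with the same seed and the same other sizes. Given $\theta$, the function $y_j$ is independent of $P_j$. The modified run agrees with the true run until job $j$ finishes. So the true service of job $j$ at time $t$ is $\min(y_j(t),P_j)$, and $e_j^A\le t$ if and only if $y_j(t)\ge P_j$.

Define a plan $a^j$ by rounding $y_j(r\eta n)$ up to a multiple of $\eta$ and capping it at $S$, for each $r\in[S]$. The total true service at time $r\eta n$ is at most $r\eta n$, so
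\[
\sum_jw_r(a^j,P_j)\le(r+1)\eta n .
\]
If $e_j^A>n$, then $\ell(a^j,P_j)\le3=g(e_j^A/n)$. If $e_j^A\le n$ and $P_j\le S$, then $a^j_r\ge P_j$ for $r=\lceil e_j^A/(\eta n)\rceil$, so $\ell(a^j,P_j)\le g(e_j^A/n)+5\eta$. At most $n/S=\eta n$ jobs have $e_j^A\le n$ and $P_j>S$. Hence
\[
\sum_j\ell(a^j,P_j)\le\mathcal L_A+8\eta n .
\]
Since $a^j$ is independent of $P_j$, the laws of the plans $a^j$ are feasible for $\mathrm{LP}(\theta)$, with value at most $\EE_\theta[\mathcal L_A]+8\eta n$.

For every hypothesis $\theta'$, define the averages over all jobs
\[
\bar\ell(\theta')=\frac1n\sum_j\ell(a^{\theta',j},P_j),\qquad \bar w_r(\theta')=\frac1n\sum_jw_r(a^{\theta',j},P_j).
\]
The coefficients of the program are too low by at most $\eta$. So for the true hypothesis,
\begin{equation}\label{eq:lp}
\EE_\theta[n\bar\ell(\theta)]\le\EE_\theta[\mathcal L_A]+9\eta n,\qquad \EE_\theta[\bar w_r(\theta)]\le(r+2)\eta .
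\end{equation}

\paragraph{Good event.} Let $\mathcal E$ be the event that
\begin{enumerate}
\item[(a)] $\bar w_r(\theta)\le(r+3)\eta$ for all $r$;
\item[(b)] $|\hat\ell(\theta')-\bar\ell(\theta')|\le\eta$ and $|\hat w_r(\theta')-\bar w_r(\theta')|\le\eta$ for all $\theta'$ and $r$.
\end{enumerate}
In (a), $\bar w_r(\theta)$ is an average of $n\ge m$ independent variables in $[0,S]$. In (b), conditionally on the sizes and the plans, each estimate is an average of $m$ independent unbiased variables in $[0,S]$. By Hoeffding's inequality, each of these $S+M(S+1)\le2MS$ conditions fails with probability at most $2e^{-2m/S^4}\le2(2MS)^{-2}$. Therefore $\Pr(\overline{\mathcal E})\le\eta$.

\paragraph{Bounding the loss.} On $\mathcal E$, the true hypothesis is admissible. It follows that
\[
\bar\ell(\hat\theta)\le\bar\ell(\theta)+2\eta,\qquad \bar w_r(\hat\theta)\le(r+5)\eta\quad\text{for all }r.
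\]
Step~2 takes at most $mS\le\eta n$ time units, because $n\ge mS^2$. Without the interruption, round $r$ would thus end by time $(r+6)\eta n$. The interruption does not change the loss, since $g=3$ on $[1,\infty]$. So job $j$ has loss at most $\ell(a^{\hat\theta,j},P_j)+30\eta$, and the total loss on $\mathcal E$ is at most $n\bar\ell(\theta)+32\eta n$. Outside $\mathcal E$, the loss is at most $3n$. By \eqref{eq:lp}, the expected loss is at most $\EE_\theta[\mathcal L_A]+(9+32+3)\eta n$. \qed

\subsection{Analysis of the Planning Routine: Proof of Lemma~\ref{lem:few}}

\paragraph{Slots lose little.} Given any algorithm $A$, we build a slot algorithm that simulates $A$ on a virtual clock. Call a job \emph{open} if it has not finished in reality. Whenever an open job has equal virtual and real service, we stop the virtual clock and give that job one slot. Otherwise, we advance the virtual clock.

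The virtual service of an open job never exceeds its real service, which is less than its size. So an open job cannot finish in the simulation. All other sizes are known, so the simulation uses only available information. If it never asks for another slot, the open jobs never finish under $A$, and the remaining steps are arbitrary.

A job receives its $(k+1)$-th slot only when its virtual service is $k\Delta$. Hence at most $t/\Delta+n$ slots are given up to virtual time $t$. Job $j$ finishes in reality before it finishes in the simulation, so it does so by step $e_j^A/\Delta+n$. Its nominal loss is at most $g(e_j^A/H+\eta)\le g(e_j^A/H)+5\eta$. This remains true if the step exceeds $D$, since the bound is then at least $3$. The optimal value of the decision process is therefore at most $U+5\eta n$.

\paragraph{Backward induction.} With at most $s$ atoms per distribution, the vector of sizes takes at most $Ms^n$ values. The vector of slot counts has sum at most $D$, so it takes at most $\binom{D+n}{n}\le2^{(S+1)n}$ values. These two vectors determine the state, which gives the claimed count.

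\paragraph{Sparse sampling.} We include the standard analysis for completeness. Let $V$ and $Q$ be the optimal value functions. Let $\beta_k$ be the supremum of $\EE[\max_j|\hat Q(x,j)-Q(x,j)|]$ over the nonterminal states with $k$ steps left, and let $\beta_0=0$. For these states, $\EE|\hat V(x)-V(x)|\le\beta_k$ as well.

All estimates lie in $[0,3n]$. So in a state with $k$ steps left, $\hat Q(x,j)$ has bias at most $\beta_{k-1}$ and variance at most $9n^2/u$. Bounding the maximum over at most $n$ actions by the Euclidean norm gives
\[
\beta_k\le\beta_{k-1}+3n\sqrt{n/u},\qquad\text{hence}\qquad\beta_k\le3nD\sqrt{n/u}\quad\text{for all }k\le D.
\]
The action $j$ played in such a state satisfies $\EE[Q(x,j)-V(x)]\le2\beta_k$. Summing over the $D$ steps, the expected nominal loss exceeds the optimal value by at most $6nD^2\sqrt{n/u}=\eta n$. The number of draws is $O(D(nu)^D)=(Sn)^{O(Sn)}$. \qed

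\subsection{Proof of Theorem~\ref{thm:main}}

If $H\ge S\,\overline W$, running the jobs in index order has expected loss at most $3n\overline W/H\le3n/S$, since $g(t)\le3t$. Together with Lemmas~\ref{lem:many} and~\ref{lem:few} and $44/S=2^{-L}$, this verifies the assumption of Lemma~\ref{lem:windows}. We have $8/L=\eps/2$ and $Nh=\frac\eps2\EE[\sum_jP_j]\le\frac\eps2V^\star$. The cost bound follows.

On finite and exponential instances, at most $1+\log(S\,\overline W/h)$ windows use exploration or planning. After them, $\ETP$ simply finishes the jobs in index order. On finite instances, all services and posteriors are therefore rationals whose length is polynomial in the input length and in $1/\eps$.

An exploration window solves at most $M$ linear programs, each with at most $n(S^2+1)^S$ variables and coefficients of $O(\log(Sn))$ bits. This is within both time bounds, since $S=2^{O(1/\eps)}$ and $M\ge4$. A planning window has $n<\bar n=2^{O(1/\eps)}\log M$. For a suitable $c=2^{O(1/\eps)}$,
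\[
2^{(S+1)n}Ms^n\le M^{c\log(2s)}\qquad\text{and}\qquad(Sn)^{O(Sn)}\le M^{c\log\log M}.
\]
Computing the transitions of a state, or drawing one successor, takes polynomial time by Bayes' rule. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

We use the standard reduction from solving a game to computing best responses \citep{fs}. Let $\rho_0=\max_\theta\EE_\theta[\sum_jP_j]/v_\theta\le\rho^\star$. Since $\ETP$ never idles, its cost is at most $N\sum_jP_j$. For scenario and exponential hypotheses, this gives $\EE_\theta[(C_{\ETP}/v_\theta)^2]\le2N^2\rho_0^2$.

Set $T=MN^2/\eps^2$ and $\alpha=\eps/(MN^2\rho_0)$, and let $y^1$ be uniform on $[M]$. For $t=1,\dots,T$, let $A_t$ be $\ETP$ with prior proportional to $((1-\eps)y^t_\theta+\eps/M)/v_\theta$. Simulate $A_t$ once under each $\theta$, and let $X^t_\theta$ be the cost divided by $v_\theta$. Let $y^{t+1}$ be the Euclidean projection of $y^t+\alpha X^t$ on the simplex.

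By Theorem~\ref{thm:main}, conditionally on the earlier iterations,
\[
(1-\eps)\,\EE\langle y^t,X^t\rangle\le(1+\eps)\inf_A\sum_\theta\Big((1-\eps)y^t_\theta+\frac\eps M\Big)\frac{\EE_\theta[C_A]}{v_\theta}\le(1+\eps)\rho^\star .
\]
The simplex has squared diameter $2$, so the regret bound of \citet{zinkevich} gives, for every $\theta$,
\[
\sum_t\big(X^t_\theta-\langle y^t,X^t\rangle\big)\le\frac1\alpha+\frac\alpha2\sum_t\|X^t\|_2^2 .
\]
The right-hand side has expectation at most $2\eps\rho_0T$. Let $A$ run $A_t$ on the real jobs, for a uniformly random $t$. Then $\EE_\theta[C_A]/v_\theta\le(\frac{1+\eps}{1-\eps}+2\eps)\rho^\star$ for every $\theta$. Replacing $\eps$ by $\eps/5$ concludes the proof. \qed

\subsection{Lower Bound for Weighted Jobs: Proof of Theorem~\ref{thm:weighted}}\label{app:weighted}

We use two known results.
\begin{itemize}
\item For every constant $\gamma\ge1$, the following problem is W[1]-hard with parameter $k$ \citep[Theorem~5.1]{evenset}. Given $a_1,\dots,a_m,y\in\FF_2^u$, distinguish the case where $y$ is a sum of at most $k$ of the $a_j$ (\emph{yes}) from the case where $y$ is not a sum of at most $\gamma k$ of them (\emph{no}). We may assume that $y\ne0$.
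\item In time polynomial in $r/\beta$, one can list a multiset in $\FF_2^r$ on which every nonzero linear form has bias at most $\beta$ \citep{aghp}. By Fourier expansion, every affine subspace then has probability within $\beta$ of its probability under the uniform distribution.
\end{itemize}

\paragraph{Construction.} Take the constants $K,H,d,\Gamma,\Lambda$ from Lemma~\ref{lem:geo}. Set
\[
\gamma=2dH,\qquad \beta=\frac{2^{-d-\gamma k}}{K^2(H+1)}.
\]
A scenario is a uniform element $x=(x_1,\dots,x_d)$ of a $\beta$-biased multiset in $(\FF_2^u)^d$. Its \emph{secret} is $z\in\FF_2^d$, where $z_i=\langle y,x_i\rangle$. There are $K$ \emph{heavy} jobs of weight $1$, whose sizes are generated from the bits $z$ as in Lemma~\ref{lem:geo}. For each $(i,j)\in[d]\times[m]$, there is a \emph{probe} whose size is $1/(2dk)$ if $\langle a_j,x_i\rangle=0$, and $1/(dk)$ otherwise. Probes have weight $1/(N^2(H+1))$, so in a non-idling schedule they contribute at most $1$ in total. The instance is built in time $2^{O(k)}\operatorname{poly}(u,m)$.

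\paragraph{Yes case.} At most $dk$ probes determine $z$, and running them takes at most one time unit. Then run the heavy jobs by increasing size, followed by the other probes. Each value of $z$ has probability within $\beta$ of $2^{-d}$. Therefore
\[
V_w^\star\le K+\Gamma+2^d\beta K^2(H+1)+1\le\Gamma+K+2 .
\]

\paragraph{No case.} Fix an algorithm and its seed, and let $Y=\sum_{i\text{ heavy}}\min(e_i,H)\in[0,KH]$. The size of a probe affects the run only once its service reaches $1/(2dk)$. By time $H$, this happens for at most $2dkH=\gamma k$ probes. So $Y$ is computed by a decision tree that reads $z$ and then at most $\gamma k$ probe bits. The tree has at most $2^{d+\gamma k}$ leaves, and the values of $x$ that reach a leaf form an affine subspace or the empty set. Replacing $x$ by a uniform element of $(\FF_2^u)^d$ thus changes $\EE[Y]$ by at most $2^{d+\gamma k}\beta KH\le1$.

Now let $x$ be uniform, and fix a leaf. For each $i$, the vector $y$ lies outside the span of the $a_j$ whose probes $(i,j)$ are read on the way to that leaf. The blocks $x_i$ are independent, so $z$ is uniform and independent of these probe bits. Hence every leaf has the same probability as it would if $z$ were drawn uniformly and independently of $x$.

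In that last experiment, the probes only provide randomness and idle time to an algorithm for the heavy jobs, so Lemma~\ref{lem:geo} gives $\EE[Y]\ge\Lambda$. We conclude that
\[
V_w^\star\ge\Lambda-1>(2-\eps)(\Gamma+K+2).
\]
A polynomial-time $(2-\eps)$-approximation would therefore separate the two cases in time $2^{O(k)}\operatorname{poly}(u,m)$. \qed

\end{document}
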